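# Limits to Improving the Generalized Likelihood Ratio Method for Linear Models with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

We bound how much any simulation algorithm can gain over the generalized likelihood ratio (GLR) derivative estimator. The models have $k\ge2$ linearly independent outputs that are linear in $n$ inputs with a joint log-concave density. The density may be discontinuous, and the inputs may be dependent. Algorithms may be adaptive and biased. They are charged for evaluations of a bounded performance function and compared by worst-case mean squared error.

Let $s=n-k$. For a location parameter, GLR with its best constant weights and importance sampling of its terms is within a factor $500(s+1)^2$ of optimal, however large $n$ is. Every $(s+1)$-dimensional space of location directions contains one for which the factor is at most $2000(s+1)$, and this order is sharp. For independent exponential inputs, the factor is $O(s+1)$ in every direction. We also give lower bounds with best possible constants for scale parameters of inputs uniform on a convex body, and for activity networks with exponential durations. In the extremal networks, the gain over GLR is exactly $(s!\,e^s/s^s)^2\sim2\pi s$.

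*Key words:* simulation; stochastic derivative estimation; generalized likelihood ratio method; minimax lower bound; log-concave distribution.

## 1. Introduction

Derivatives of expectations are needed in simulation-based optimization and sensitivity analysis, often for performances that are discontinuous. The likelihood ratio (LR) method (Glynn, 1990) and the weak derivative method (Pflug, 1988) allow discontinuities by differentiating the distribution. The GLR method of Peng et al. (2018) uses integration by parts to cover parameters that appear in the performance itself.

When the input density has jumps, integration by parts leaves surface terms. Bally et al. (2007) cancel them with weights that vanish at the jumps. Peng et al. (2020) simulate them, and so extend GLR to uniform inputs and to exponential inputs generated by inversion. Puchhammer and L'Ecuyer (2022) derive related density estimators, and Ren and Fu (2025) treat general supports. Variance can be reduced by conditioning (Peng et al., 2022) and by importance sampling (Parmas and Sugiyama, 2019). These papers construct and compare estimators, but they do not limit what a different algorithm could achieve.

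Peng et al. (2020) need as many inputs as outputs. With $n$ inputs and $k<n$ outputs, they condition on $s=n-k$ inputs, which we call *spare*, and they propose linear combinations of the resulting estimators. Conditioning gives up the smoothing that the spare inputs provide. We ask how much is lost.

For linear models with log-concave inputs and a location parameter, we show that the loss of a suitably tuned GLR estimator is bounded in terms of $s$ alone. No independence is needed. The loss is $O((s+1)^2)$ in every direction. The largest loss that can hold throughout a space of $s+1$ directions has order $s+1$. In two special settings we obtain exact constants.

The closest mathematical result is the inclusion of the difference body of a convex body in a multiple of its polar projection body (Gardner and Zhang, 1998). Its constant is the full dimension $n$. Our main step, Lemma 1, is a conditional version whose constant depends only on the dimension of a section. It uses the bound on overlaps of translates found in Schmuckenschläger (1992) and, for functions, in Alonso-Gutiérrez et al. (2020). The exact constants come from comparing a concave profile with an affine one, a classical device (Grünbaum, 1960).

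Section 2 defines the model and the efficiency criterion. Section 3 states the lower bounds, and Section 4 gives applications in which they are attained. Section 5 concludes. The proofs are in Appendix A.

## 2. Problem Formulation

Consider the sample performance $\varphi(g(X;\theta))$, where $\varphi:\mathbb R^k\to[0,1]$ is Borel and

$$g(X;\theta)=AX+\theta b. \tag{1}$$

Density estimation has this form, with $\theta$ shifting a threshold. We assume the following.

**(A.1)** The input $X$ has a log-concave density $f$ on $\mathbb R^n$.

**(A.2)** The matrix $A$ is $k\times n$ with rank $k\ge1$, and $b\ne0$.

Put $s=n-k$ and $Y=AX$. The density $f_Y$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973).

A log-concave density has bounded variation. For a random vector $W$ with such a density $f_W$, define

$$N_W(v):=\tfrac12\|\partial_vf_W\|,$$

where $\|\cdot\|$ is the total variation norm of the distributional derivative. We use the standard facts

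$$d_{TV}(W+\theta v,W)\le\theta N_W(v)\quad(\theta>0),\qquad \lim_{\theta\downarrow0}\frac{d_{TV}(W+\theta v,W)}{\theta}=N_W(v). \tag{2}$$

Thus $N_W$ cannot increase when we add independent noise to $W$, or apply the same linear map to $W$ and $v$.

The target is $\int\varphi\,d\nu$, where $\nu=-\partial_bf_Y$. It equals the derivative of $\mathbb E[\varphi(g(X;\theta))]$ at zero whenever $\varphi$ is continuous $|\nu|$-almost everywhere. For every $r$ with $Ar=b$,

$$\int\varphi\,d\nu=\int\varphi(Ax)\,(-\partial_rf)(dx). \tag{3}$$

This is the GLR representation with constant weights $r$. The absolutely continuous part of $-\partial_rf$ gives the LR term, and its singular part gives the surface terms.

**Example 1 Uniform Inputs.** Let the $X_i$ be independent and uniform on $(0,1)$. Write $X^{i\to u}$ for $X$ with its $i$th coordinate set to $u$. Then (3) is the mean of

$$\sum_ir_i\left[\varphi(AX^{i\to1})-\varphi(AX^{i\to0})\right],$$

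and $N_X(r)=\|r\|_1$. Peng et al. (2020) take $r$ supported on $k$ independent columns of $A$. Their linear combinations correspond to affine combinations of such vectors.

**Example 2 Exponential Inputs.** For $X_i=-\log U_i$ with independent uniform $U_i$, (3) is the mean of $\sum_ir_i[\varphi(AX)-\varphi(AX^{i\to0})]$. Here

$$N_X(r)=\max\Big\{\sum_ir_i^+,\ \sum_ir_i^-\Big\}\in\left[\tfrac12\|r\|_1,\ \|r\|_1\right].$$

Condition (A.1) also covers dependent inputs, such as uniform order statistics and Gaussian vectors truncated to convex bodies.

An *algorithm* knows $f$, $A$ and $b$. It may evaluate $\varphi$ at $m$ arbitrary points, chosen randomly and adaptively. This allows boundary runs, finite differences and kernel methods. Let $R_m$ be the infimum, over algorithms, of the largest mean squared error over $\varphi$.

## 3. Lower Bounds for Derivative Estimation

We first treat all log-concave inputs, and then obtain exact constants in two special cases.

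### 3.1. General Theory

Let $\nu$ be a signed measure with total mass zero and $\|\nu\|=2N>0$. Draw $\xi_1,\dots,\xi_m$ independently from $|\nu|/(2N)$, let $\epsilon_i$ be the sign of $\nu$ at $\xi_i$, and return

$$\frac{2N}{m+\sqrt m}\sum_{i=1}^m\epsilon_i\left(\varphi(\xi_i)-\tfrac12\right). \tag{4}$$

The next statement is a form of known results of Hodges and Lehmann (1950) and Mathé (1995). We include its proof for completeness.

**Proposition 1** *The worst-case mean squared error of (4) is $N^2/(1+\sqrt m)^2$, and every indicator function attains it. If $\nu$ has no atoms, no algorithm has a smaller worst-case error, even over continuous $\varphi$.*

For $k\ge2$, the derivative of a function of bounded variation on $\mathbb R^k$ has no atoms. Hence

$$R_m=\frac{N_Y(b)^2}{(1+\sqrt m)^2}.$$

Attaining this error by (4) requires sampling from the derivative of the *output* density, which is usually unavailable.

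GLR uses the input density. We call (4), applied to the right-hand side of (3) with the best $r$, the *tuned GLR estimator*. In Example 1, it solves one linear program and then samples faces of the cube with probabilities proportional to $|r_i|$. Define

$$\ell(b):=\min_{Ar=b}N_X(r),\qquad \gamma(b):=\frac{\ell(b)^2}{N_Y(b)^2}\ge1.$$

For $k\ge2$ and every budget $m$, $\gamma(b)$ is exactly the largest factor by which an algorithm can reduce the worst-case mean squared error of tuned GLR.

**Theorem 1** *Under (A.1) and (A.2), every subspace $H\subset\mathbb R^k$ of dimension $j\ge1$ contains a vector $b\ne0$ with*

$$\gamma(b)\le500\,\frac{(s+j)^2}{j}. \tag{5}$$

*In particular, $\gamma(b)\le500(s+1)^2$ for every $b\ne0$. Every subspace of dimension at least $s+1$ contains a vector $b\neq0$ with $\gamma(b)\le2000(s+1)$.*

**Remark 1** The bounds do not involve $n$, the condition number of $A$, or the dependence among the inputs. The numerical constants have not been optimized. Proposition 2 shows that the order $s+1$ in the last statement cannot be reduced.

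### 3.2. Exponential Inputs

Let $\kappa_s:=s^se^{-s}/s!$, with $\kappa_0=1$. This sequence decreases. Stirling's formula gives $\kappa_s^{-2}\le e^2s$ for $s\ge1$, and $\kappa_s^{-2}\sim2\pi s$.

**Theorem 2** *Assume (A.2), and let the inputs be independent standard exponentials. If all entries of $A^Tw$ lie in $[0,1]$, then*

$$N_Y(b)\ge\kappa_s\,|w^Tb|. \tag{6}$$

*For each $s$, the constant $\kappa_s$ is best possible.*

Other rates are covered by rescaling the columns of $A$. Theorem 1 allows us to remove the sign restriction on $A^Tw$, at the price of a constant.

**Corollary 1** *Under (A.2), with independent exponential inputs, $\gamma(b)\le8000\,\kappa_s^{-2}=O(s+1)$ for every $b\ne0$.*

### 3.3. Scale Parameters

Now replace (1) by $g(X;\theta)=e^\theta AX$. The derivative measure is $\nu=-\operatorname{div}(yf_Y)$. Proposition 1 again applies when $k\ge2$.

**Theorem 3** *Let $X$ be uniform on a convex body $K\subset\mathbb R^n$, and let $A$ be $k\times n$ with rank $k$, where $1\le k<n$. Then*

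$$\tfrac12\|\nu\|\ \ge\ \kappa_{n,k}:=k\binom nk\Big(\frac kn\Big)^k\Big(\frac sn\Big)^s. \tag{7}$$

*For each such $n$ and $k$, equality holds for some $K$ and $A$.*

**Remark 2** The GLR representation that differentiates all inputs uses the measure $-\operatorname{div}(xf)$. If $0\in K$, this measure has an interior part $-nf$ and a nonnegative surface part of mass $n$. For $k\ge2$, no algorithm therefore improves on its implementation (4) by more than $n^2/\kappa_{n,k}^2$. This factor is asymptotic to $2\pi sn/k$ as $k,s\to\infty$.

## 4. Applications

### 4.1. Stochastic Activity Networks

Consider an acyclic network in which every arc lies on a source–sink path. Arc $e$ has an independent exponential duration with rate $\lambda_e$. The performance is a function of the path lengths, and $\theta$ shifts all of them equally. A maximal linearly independent set of path lengths serves as the output.

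An arc function that sums to zero on every source–sink path is a difference of node potentials vanishing at the source and the sink. Thus $s$ is the number of intermediate nodes.

Let $\Lambda$ be the maximum flow under capacities $\lambda_e$. Decompose such a flow into paths, and weight each path length by the flow on that path. This defines a functional $w$ for which $(A^Tw)_e$ is the flow on $e$ divided by $\lambda_e$, and $w^Tb=\Lambda$. Theorem 2 gives, for $k\ge2$,

$$R_m\ge\frac{\kappa_s^2\Lambda^2}{(1+\sqrt m)^2}.$$

If $Ar=b$, then $\Lambda=(A^Tw)^Tr\le\sum_er_e^+$, so $\ell(b)\ge\Lambda$. Suppose that some minimum cut has no backward arc. Taking $r_e=\lambda_e$ on that cut and zero elsewhere gives $\ell(b)=\Lambda$. Hence $\gamma(b)\le\kappa_s^{-2}$, whatever the numbers of arcs and paths.

**Example 3 A Network with Six Activities.** The network in Section 5.2 of Peng et al. (2020), with unit rates, has $s=3$ and $\Lambda=1$. Their two estimators use the cuts $\{1,2\}$ and $\{2,3,4\}$, for which $N_X(r)$ is $2$ and $3$. The cut $\{6\}$ gives $\ell(b)=1$. In the worst case over functions of the path lengths, the remaining gain is at most $\kappa_3^{-2}<20$.

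**Example 4 Stages in Series.** Connect $s+1$ stages in series, each with $h\ge2$ parallel arcs of rate one. Then $\ell(b)=\Lambda=h$. Knowing $Y$ modulo $b$ is equivalent to knowing the differences of durations within each stage. By memorylessness, the stage minima are independent exponentials of rate $h$, independent of these differences. Their sum has a gamma density with maximum $h\kappa_s$. Identity (12) in Appendix A gives $N_Y(b)=h\kappa_s$. Thus (6) is an equality and

$$\gamma(b)=\left(\frac{s!\,e^s}{s^s}\right)^2.$$

Independent copies of this example give a gain of order $s$ in many directions at once.

**Proposition 2** *There is an absolute constant $c>0$ with the following property. For every even $s\ge2$ and every $j\ge1$, some model (1) with independent exponential inputs, $s$ of them spare, satisfies $\gamma(b)\ge cs$ for all nonzero $b$ in a $j$-dimensional subspace.*

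### 4.2. Ordered Default Times

Suppose that a payoff depends on the first $k$ of $n$ ordered default times, which before sorting are independent and uniform on $(0,e^\theta)$. At $\theta=0$, the sorted times are uniform on a simplex. The first $k$ have density proportional to $(1-y_k)^s$ on $0\le y_1\le\dots\le y_k\le1$. This model attains equality in (7). For $k\ge2$,

$$R_m=\frac{\kappa_{n,k}^2}{(1+\sqrt m)^2},\qquad \kappa_{n,k}^2\sim\frac{nk}{2\pi s}\quad\text{as }k,s\to\infty.$$

## 5. Conclusions

For location parameters in linear models with log-concave inputs and at least two outputs, the possible gain over tuned GLR is controlled by the number of spare inputs. Its largest order is $s+1$ for independent exponential inputs, and for gains that hold throughout a space of $s+1$ directions. For a single direction and general log-concave inputs, we have not closed the gap between $s+1$ and $(s+1)^2$.

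The bounds count evaluations and concern the worst case over $\varphi$. Conditional Monte Carlo tailored to a known $\varphi$ can do better. Nonlinear models, including the copula models of Peng et al. (2020), are not covered.

## Appendix A: Proofs

### Proof of Proposition 1

Put $\zeta=\frac12+\epsilon_1(\varphi(\xi_1)-\frac12)\in[0,1]$ and $p=\mathbb E\zeta$. The target is $2N(p-\frac12)$. The mean squared error of (4) is

$$\frac{4N^2m}{(m+\sqrt m)^2}\left[\operatorname{Var}\zeta+(p-\tfrac12)^2\right]\le\frac{N^2}{(1+\sqrt m)^2},$$

with equality when $\varphi$ is an indicator.

For the lower bound, fix an even $M$ and $\delta>0$. Since $\nu$ is regular and has no atoms, there are continuous functions $\varphi_1,\dots,\varphi_M$ with values in $[0,1]$ and disjoint supports such that $\int\varphi_i\,d\nu$ is within $\delta$ of $2N/M$ for $i\le M/2$, and within $\delta$ of $-2N/M$ otherwise.

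Draw $p$ from the $\mathrm{Beta}(\sqrt m/2,\sqrt m/2)$ distribution. Given $p$, draw independent Bernoulli$(p)$ variables $\zeta_i$, and set

$$\varphi=\sum_{i\le M/2}\zeta_i\varphi_i+\sum_{i>M/2}(1-\zeta_i)\varphi_i.$$

The target differs from $2N(p-\frac12)$ by at most $N/\sqrt M+M\delta$ in $L^2$.

Each evaluation reveals at most one $\zeta_i$, so any algorithm can be simulated from $m$ independent Bernoulli$(p)$ observations. If their sum is $S$, the posterior mean of $p$ is $(S+\sqrt m/2)/(m+\sqrt m)$. Its risk is $1/[4(1+\sqrt m)^2]$. Let $\delta\to0$ and then $M\to\infty$. □

### Proof of Theorem 1

**Lemma 1** *Assume (A.1), and let $E\subset\mathbb R^n$ be a subspace of dimension $d\ge1$. Let $X'$ be a conditionally independent copy of $X$ given the projection of $X$ onto $E^\perp$. Then*

$$\mathbb E\,N_X(X'-X)\le(8\log2)\,d.$$

*Proof.* We use two facts about log-concave functions. First, if $q$ is log-concave on $\mathbb R^d$ with positive finite integral, then

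$$\int\sqrt q\le\frac{2^d}{\sqrt{\sup q}}\int q. \tag{8}$$

To see this, integrate $q((a+a_0)/2)\ge\sqrt{q(a)q(a_0)}$ over $a$, and take the supremum over $a_0$.

Second, if $G$ is integrable and log-concave on $(0,\infty)$, then

$$p\mapsto\frac1{\Gamma(p)}\int_0^\infty\tau^{p-1}G(\tau)\,d\tau$$

is log-concave for $p>0$ (Borell, 1973).

Write $x=(y,a)$ with $y\in E^\perp$ and $a\in E$. Define

$$F(y)=\int_Ef(y,a)\,da,\qquad M(y)=\sup_af(y,a),$$

$$T(z)=\int\min\{f(x),f(x+z)\}\,dx,\qquad I=\int_ET(z)\,dz.$$

Inside expectations, $F$ and $M$ are evaluated at a random $y$ with density $F$.

*Step 1: an exponential moment.* By Prékopa's theorem, $T$ is log-concave. Also $T(0)=1$. By (2), the right derivative of $\theta\mapsto\log T(\theta z)$ at zero is $-N_X(z)$. Hence $T(z)\le e^{-N_X(z)}$.

Put $Z=X'-X\in E$. The density of $(X,Z)$ satisfies

$$\frac{f(x)f(x+z)}{F(y)}\le\frac{M(y)}{F(y)}\min\{f(x),f(x+z)\}.$$

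Using (8), we obtain

$$\mathbb E\Big[e^{N_X(Z)/2}\frac FM\Big]\le\int_Ee^{N_X(z)/2}T(z)\,dz\le\int_E\sqrt{T(z)}\,dz\le2^dI. \tag{9}$$

*Step 2: the volume of a typical section.* Let $v(y,\eta)$ be the $d$-dimensional volume of $\{a:f(y,a)>e^{-\eta}\}$. Then $v(y,\eta)e^{-\eta}$ is a probability density in $(y,\eta)$, with $y$-marginal $F$. We take expectations involving $v$ under this density. By the layer-cake formula and (8),

$$\int v^2e^{-\eta}\,d\eta=\iint\min\{f(y,a),f(y,a')\}\,da\,da'\le\Big(\int\sqrt{f(y,a)}\,da\Big)^2\le4^d\frac{F^2}M.$$

Consequently,

$$\mathbb Ev=I,\qquad \mathbb E[v\mid y]\le4^dF/M. \tag{10}$$

The set $\{(y,a,\eta):f(y,a)>e^{-\eta}\}$ is convex. By the Brunn–Minkowski inequality, $v^{1/d}$ is concave on the convex set where it is positive. Prékopa's theorem then shows that

$$G(\tau):=\iint\mathbf 1\{v^{1/d}>\tau\}\,e^{-\eta}\,d\eta\,dy$$

is log-concave on $(0,\infty)$. It satisfies $G(\tau)\le\tau^{-d}$. Log-concavity therefore makes it bounded, with an exponentially decaying tail. Thus

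$$I_p:=\iint v^{p/d}e^{-\eta}\,d\eta\,dy=p\int_0^\infty\tau^{p-1}G(\tau)\,d\tau$$

is finite for all $p>0$, and $\log I_p-\log\Gamma(p+1)$ is concave.

We have $I_d=1$ and $I_{2d}=I$. The derivative of $\log I_p$ at $p=d$ is $\mathbb E[\log v]/d$. The tangent inequality at $p=d$, together with $(\log\Gamma)'(d+1)\ge\log d$, gives

$$\log I-\mathbb E\log v\le\log\frac{(2d)!}{d!}-d\log d\le d\log2.$$

By (10) and the conditional Jensen inequality,

$$\mathbb E\log(F/M)\ge\mathbb E\log v-d\log4\ge\log I-3d\log2.$$

*Step 3: conclusion.* Jensen's inequality in (9) gives

$$\tfrac12\mathbb EN_X(Z)+\mathbb E\log(F/M)\le d\log2+\log I.$$

Substituting the bound from Step 2 proves the lemma. □

We now prove the theorem. Apply Lemma 1 to $E=\{x:Ax\in H\}$, which has dimension $s+j$. Put $B=A(X'-X)\in H$. By the definition of $\ell$,

$$\mathbb E\,\ell(B)\le(8\log2)(s+j). \tag{11}$$

It remains to bound $\mathbb EN_Y(B)$ from below. The vectors $Y$ and $AX'$ are conditionally independent and identically distributed given $Y$ modulo $H$.

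Take $b\in H$ and a linear functional $w$ on $\mathbb R^k$ with $w(b)=1$. Let $\xi$ be $w(Y)$ minus a conditional median of $w(Y)$ given $Y$ modulo $H$. Since medians minimize mean absolute deviation, $\mathbb E|\xi|\le\mathbb E|w(B)|$. Replacing $Y$ by $Y+\theta b$ increases $\xi$ by $\theta$. By (2), for $a>0$,

$$\mathbb P(-a<\xi\le a)=\mathbb P(\xi\le a)-\mathbb P(\xi+2a\le a)\le2aN_Y(b).$$

Integrating the resulting tail bound gives $\mathbb E|\xi|\ge1/(4N_Y(b))$. By homogeneity, every nonzero functional $w$ on $H$ satisfies

$$N_Y(b)\ge\frac{|w(b)|}{4\,\mathbb E|w(B)|}.$$

Next we choose a Euclidean norm $|\cdot|$ on $H$, following Lewis (1978). Among those whose unit balls have a fixed volume, take one minimizing $\mathbb E|B|$. A minimizer exists because $B$ has a density on $H$ and a finite mean. Differentiating along linear maps of determinant one gives, in orthonormal coordinates,

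$$\mathbb E\frac{BB^T}{|B|}=\frac{\mathbb E|B|}j\,\mathrm{Id}.$$

The Cauchy–Schwarz inequality yields $\mathbb E|\langle b,B\rangle|\le|b|\,\mathbb E|B|/\sqrt j$. Taking $w=\langle b,\cdot\rangle$, we get

$$N_Y(b)\ge\frac{\sqrt j\,|b|}{4\,\mathbb E|B|},\qquad\text{and hence}\qquad\mathbb EN_Y(B)\ge\frac{\sqrt j}4.$$

Together with (11), this shows that some nonzero value $b$ of $B$ satisfies

$$\frac{\ell(b)}{N_Y(b)}\le(32\log2)\,\frac{s+j}{\sqrt j}.$$

Since $(32\log2)^2<500$, (5) follows. The last two statements are the cases $j=1$ and $j=s+1$. □

### Proofs of Theorems 2 and 3

Both proofs use two observations.

First, condition on the orbit of $Y$ under the perturbation. For a location parameter the orbit is a line $y+tb$, and for a scale parameter it is a ray $e^ty$. Let $q$ be the conditional density of $t$, taken upper semicontinuous. It is unimodal, because it is log-concave as a function of $t$ in the first case and of $e^t$ in the second. It vanishes at infinity and attains its maximum. We claim that

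$$\tfrac12\|\nu\|=\mathbb E[\max q]. \tag{12}$$

In both cases the perturbations form a group, so, as in (2), $\frac12\|\nu\|$ is the limit of $d_{TV}(g(X;\theta),Y)/\theta$ as $\theta\downarrow0$. This ratio equals the expectation of $d_{TV}(q(\cdot-\theta),q)/\theta$. A unimodal $q$ has total variation $2\max q$, so the integrand is at most $\max q$ and converges to it. Fatou's lemma and this upper bound prove (12).

Second, suppose that $\psi$ is concave on an interval, $\psi\le u$ there, $u$ is differentiable, and $\psi(t_0)=u(t_0)$. Comparing one-sided derivatives at $t_0$ gives, throughout that interval,

$$\psi(t)\le u(t_0)+u'(t_0)(t-t_0). \tag{13}$$

*Proof of Theorem 2.* Put $\sigma=A^Tw$ and $\beta=w^Tb$. We may assume $\beta\ne0$.

If some $\sigma_i$ vanish, pass to the quotient of the output space by the corresponding columns of $A$, and delete those inputs. The functional $w$ is defined on this quotient. Neither $N_Y(b)$ nor the dimension of the kernel increases. Since $\kappa_s$ decreases in $s$, it suffices to treat the case where all $\sigma_i>0$.

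Add to each $X_i$ an independent variable that is zero with probability $\sigma_i$ and is otherwise exponential with rate $\sigma_i$. The sum is exponential with rate $\sigma_i$, and $N_Y(b)$ does not increase. The new output density is proportional to $e^{-w^Ty}V(y)$, where

$$V(y)=\operatorname{vol}_s\{x\ge0:Ax=y\}.$$

These sections are bounded, because $\sigma^Tx=w^Ty$ on them.

If $s=0$, then $q$ is proportional to $e^{-\beta t}$ on an interval, so $\max q\ge|\beta|$.

If $s\ge1$, the Brunn–Minkowski inequality gives $q(t)\propto e^{-\beta t}\psi(t)^s$, with $\psi$ concave on its support. Translate the mode to zero and normalize $\psi(0)=1$. Then $\psi(t)\le e^{\beta t/s}$, so (13) gives $\psi(t)\le1+\beta t/s$ on the support. Therefore

$$\frac1{\max q}=\int e^{-\beta t}\psi(t)^s\,dt\le\int_{\mathbb R}e^{-\beta t}\Big(1+\frac{\beta t}s\Big)_+^s\,dt=\frac1{\kappa_s|\beta|}.$$

Now (12) proves (6). Example 4 shows that equality occurs. □

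*Proof of Theorem 3.* On a ray, $q(t)\propto e^{kt}\psi(e^t)^s$, where $\psi$ is concave on its support by the Brunn–Minkowski inequality. Rescale so that the mode is $t=0$ and $\psi(1)=1$. Then $\psi(\rho)\le\rho^{-k/s}$, so (13) gives $\psi(\rho)\le(n-k\rho)/s$ on the support. Hence

$$\frac1{\max q}\le\int_0^{n/k}\rho^{k-1}\Big(\frac{n-k\rho}s\Big)^sd\rho=\Big(\frac nk\Big)^k\Big(\frac ns\Big)^s\frac{(k-1)!\,s!}{n!}=\frac1{\kappa_{n,k}}.$$

Identity (12) proves (7). In the model of Section 4.2, $\psi$ decreases linearly from the origin to zero along each ray, so equality holds. □

### Proof of Corollary 1

We may take all rates equal to one. If the row space of $A$ contains the all-ones vector $\mathbf 1^T$, put $A'=A$ and $b'=b$. Otherwise, form $A'$ by appending this row to $A$. In that case $Y$ is a projection of the log-concave vector $A'X$, with one spare input, and we apply Theorem 1 to this projection. In either case there is a vector $b'$, with first $k$ coordinates $b$, such that

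$$N_{A'X}(b')^2\le2000\,N_Y(b)^2.$$

Let $L=\min\{\|r\|_1:A'r=b'\}$. By Example 2, $L\ge\ell(b)$. Linear programming duality gives $w$ with $\|A'^Tw\|_\infty\le1$ and $w^Tb'=L$.

Choose $w_0$ with $A'^Tw_0=\mathbf 1$, and put $w_\pm=(w_0\pm w)/2$. Both vectors satisfy the condition of Theorem 2 for $A'$. Since $w_+-w_-=w$, at least one of them has $|w_\pm^Tb'|\ge L/2$. The kernel of $A'$ has dimension at most $s$, so $N_{A'X}(b')\ge\kappa_sL/2$. Combining these inequalities proves the corollary. □

### Proof of Proposition 2

Take $s/2$ independent copies of Example 4, each with three stages and an even number $h$ of arcs per stage. The outputs are the path lengths in all copies. There are $n=3hs/2$ inputs, of which $s$ are spare.

Consider one copy, and let $S$ be the sum of its three stage minima. The kernel consists of vectors that are constant on each stage, with the three constants summing to zero. The section of the positive orthant through $x$ is therefore a triangle with area proportional to $S^2$. Both $S$ and $\sum_ix_i$ are constant on it. Thus the output density is proportional to $e^{-\sum_ix_i}S_+^2$, which is locally Lipschitz. Its score for a shift in direction $Ar$ is

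$$\sum_ir_i-\frac{2(r_{i_1}+r_{i_2}+r_{i_3})}S,$$

where $i_1,i_2,i_3$ are the shortest arcs of the three stages.

These indices are uniform within their stages and independent of $S$. Also $\mathbb ES^{-1}=h/2$ and $\mathbb ES^{-2}=h^2/2$. The score therefore has mean zero and variance at most

$$4\cdot\frac{3\|r\|_2^2}h\cdot\frac{h^2}2=6h\|r\|_2^2.$$

Variances add over the copies, and $N_Y$ is half the mean absolute score. For the whole model,

$$N_Y(Ar)^2\le\tfrac32h\|r\|_2^2.$$

Pair the arcs within each stage, and consider vectors $r$ with opposite entries in each pair. They form a space of dimension $n/2$. Kernel vectors are constant on each stage, and $|v+a|+|-v+a|\ge2|v|$. By Example 2, $\ell(Ar)\ge\|r\|_1/2$ on this space. In particular, $A$ is injective on it.

Kashin's (1977) theorem states that $\mathbb R^p$ has a subspace of dimension $\lfloor p/2\rfloor$ on which $\|v\|_1\ge c_0\sqrt p\,\|v\|_2$, where $c_0>0$ is absolute. Applying it to one entry from each pair gives a subspace of dimension $\lfloor n/4\rfloor$ on which $\|r\|_1\ge c_0\sqrt n\,\|r\|_2$. For every nonzero $r$ in this subspace,

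$$\gamma(Ar)\ge\frac{c_0^2n}{6h}=\frac{c_0^2s}4.$$

Choose $h$ so that $\lfloor n/4\rfloor\ge j$. □

## References

Alonso-Gutiérrez, D., J. Bernués, B. González Merino. 2020. Zhang's inequality for log-concave functions. *Geometric Aspects of Functional Analysis*. Springer.

Bally, V., M.-P. Bavouzet, M. Messaoud. 2007. Integration by parts formula for locally smooth laws and applications to sensitivity computations. *Annals of Applied Probability* **17**(1) 33–66.

Borell, C. 1973. Complements of Lyapunov's inequality. *Mathematische Annalen* **205** 323–331.

Gardner, R. J., G. Zhang. 1998. Affine inequalities and radial mean bodies. *American Journal of Mathematics* **120**(3) 505–528.

Glynn, P. W. 1990. Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM* **33**(10) 75–84.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* **10** 1257–1261.

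Hodges, J. L., E. L. Lehmann. 1950. Some problems in minimax point estimation. *Annals of Mathematical Statistics* **21**(2) 182–197.

Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **41**(2) 334–351.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63**(2) 207–212.

Mathé, P. 1995. The optimal error of Monte Carlo integration. *Journal of Complexity* **11**(4) 394–415.

Parmas, P., M. Sugiyama. 2019. A unified view of likelihood ratio and reparameterization gradients and an optimal importance sampling scheme. arXiv:1910.06419.

Peng, Y., M. C. Fu, J.-Q. Hu, B. Heidergott. 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research* **66**(2) 487–499.

Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, B. Tuffin. 2020. Generalized likelihood ratio method for stochastic models with uniform random numbers as inputs. Preprint.

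Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, B. Tuffin. 2022. Variance reduction for generalized likelihood ratio method by conditional Monte Carlo and randomized quasi-Monte Carlo methods. *Journal of Management Science and Engineering* **7**(4).

Pflug, G. Ch. 1988. Derivatives of probability measures: concepts and applications to the optimization of stochastic systems. *Discrete Event Systems: Models and Applications*. Springer, 252–274.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34** 335–343.

Puchhammer, F., P. L'Ecuyer. 2022. Likelihood ratio density estimation for simulation models. *Proceedings of the 2022 Winter Simulation Conference*.

Ren, X., M. C. Fu. 2025. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366.

Schmuckenschläger, M. 1992. The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel Journal of Mathematics* **78** 309–334.
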